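# A short proof of the limit theorem for Fourier series based plug-in bandwidth selectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tenreiro (2011) established consistency, rates of convergence and asymptotic normality for plug-in bandwidth selectors built from a random number of Fourier terms. His theorem assumes a compactly supported density of Hölder smoothness $s>4$, a bounded symmetric probability kernel with a finite fifth absolute moment, and growth conditions on the number of terms. We give a short, self-contained proof under the same assumptions. The analysis of U-statistics is replaced by the elementary bias–variance bound for a projection density estimator, and the required expansion of the optimal bandwidth is also proved. The argument removes two restrictions from the rate statement and corrects the sign of one limit.

KEYWORDS: Kernel density estimation, plug-in bandwidth, projection estimator, random truncation.

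AMS SUBJECT CLASSIFICATIONS: 62G07, 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be an independent sample from a smooth, compactly supported density $f$ on $\mathbb R$. Given a bounded symmetric density $K$ and a bandwidth $h>0$, the kernel estimator of $f$ is

$$f_n(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad K_h(\cdot)=K(\cdot/h)/h .$$

The target of bandwidth selection is a minimizer $h_0$ of $\mathrm{MISE}(h)=\mathrm E\int(f_n-f)^2$ over $h>0$. Put $\theta_r=\int (f^{(r)})^2$, $k_0=\int K^2$ and $k_j=\int u^jK(u)du$ for $j\ge1$. The classical approximations to $h_0$ (see Hall et al. 1991) are

$$h_1=c_{1,K}\,\theta_2^{-1/5}n^{-1/5},\qquad h_2=h_1+c_{2,K}\,\theta_2^{-8/5}\theta_3\,n^{-3/5},\tag{1}$$

where $c_{1,K}=k_0^{1/5}k_2^{-2/5}$ and $c_{2,K}=\frac1{20}k_0^{3/5}k_2^{-11/5}k_4$. A direct plug-in selector substitutes estimates for $\theta_2$ and $\theta_3$. Chiu (1991) obtained such estimates from the sample characteristic function. Tenreiro (2011) used the Fourier series estimators of Laurent (1997) with a data-dependent number of terms, and his Theorem 1 is our subject.

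The only proof of that theorem known to us is the original one. It has three ingredients:

- a mean square error bound and a central limit theorem for a U-statistic with a deterministic number of terms, quoted from Laurent (1997, pp. 190–204);
- a two-sided inequality that transfers these results to a random number of terms;
- an expansion of $h_0$, quoted from Hall et al. (1991).

Work on related estimators also proceeds through the variance of a quadratic statistic. Giné and Nickl (2008) use the Hoeffding decomposition for a kernel estimator of $\theta_0$. Singh et al. (2016) use the Efron–Stein inequality for split-sample Fourier estimators with deterministic truncation. Kabgani and Lotfian (2026) use the U-statistic variance formula to prove consistency of a kernel plug-in selector. Hermite series and circular versions of the selectors are studied in Tenreiro (2020, 2022); we have not examined the proofs of those versions.

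Our aim is to show that no such variance calculation is needed. Let $g$ be the projection estimator of $f$. Apart from one sample mean and an explicit diagonal term, the errors in estimating both $\theta_2$ and $\theta_3$ are controlled by the single quantity $\int(g''-f'')^2$. This is a sum of nonnegative terms, so a random truncation point is handled by enlarging the ranges of summation. From probability we use only the variance of a sample mean, Markov's inequality, Slutsky's lemma and the central limit theorem for bounded i.i.d. variables.

The individual tools are not new. Expanding a quadratic functional into a linear term and a squared error is standard (see Bickel and Ritov 1988, 2003). Enclosing the number of terms between deterministic sequences is taken from Tenreiro (2011), who also notes the link with the projection estimator when motivating his truncation rules. Applying Parseval's identity to increments is Bernstein's device (Zygmund 1959, chap. VI). The Fourier form of the MISE goes back to Watson and Leadbetter (1963), and Chacón et al. (2007) use it to study the limit of $h_0$. Our contribution is the reduction of the whole stochastic part of the theorem to one elementary bound.

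Section 2 defines the selectors and states the theorem. Section 3 proves it.

## 2 The Fourier series based selectors

Suppose that $f$ vanishes outside $[a,b]$, and put $L=b-a$ and $\omega_\ell=2\pi\ell/L$. The Fourier basis of $L_2([a,b])$ consists of $p_0=L^{-1/2}$ and

$$p_{2\ell-1}(x)=\sqrt{2/L}\,\sin(\omega_\ell(x-a)),\qquad p_{2\ell}(x)=\sqrt{2/L}\,\cos(\omega_\ell(x-a)),\qquad \ell\ge1 .$$

The estimator of $\theta_r$ with $m$ terms is $\hat\theta_{r,m}=\sum_{\ell=1}^m\omega_\ell^{2r}\hat c_\ell$, where

$$\hat c_\ell=\frac{2}{n(n-1)}\sum_{j<k}\{p_{2\ell-1}(X_j)p_{2\ell-1}(X_k)+p_{2\ell}(X_j)p_{2\ell}(X_k)\}.$$

For a positive integer valued statistic $\hat m=\hat m(X_1,\dots,X_n)$, the selectors corresponding to (1) are

$$\hat h_{1,\hat m}=c_{1,K}\,\hat\theta_{2,\hat m}^{-1/5}n^{-1/5},\qquad \hat h_{2,\hat m}=\hat h_{1,\hat m}+c_{2,K}\,\hat\theta_{2,\hat m}^{-8/5}\hat\theta_{3,\hat m}\,n^{-3/5}.\tag{2}$$

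They may be given any value on the event $\{\hat\theta_{2,\hat m}\le0\}$, whose probability will be seen to tend to zero. We write

$$\beta=c_{1,K}^{-1}c_{2,K}\,\theta_2^{-7/5}\theta_3 .$$

A compactly supported density is not a polynomial, so $\theta_2$, $\theta_3$ and $\beta$ are strictly positive.

**Theorem 1.** *Suppose that $K$ is a bounded symmetric density with $\int|u|^5K(u)du<\infty$. Let $s=p+\alpha>4$, where $p\in\mathbb N$ and $0<\alpha\le1$. Suppose that the density $f$ vanishes outside $[a,b]$, is $p$ times differentiable on $\mathbb R$, and satisfies, for some $C>0$,*

$$|f^{(p)}(x)-f^{(p)}(y)|\le C|x-y|^\alpha,\qquad x,y\in[a,b].\tag{3}$$

*If $\hat m\xrightarrow{p}\infty$ and $\hat m^5/n\xrightarrow{p}0$, then*

$$\hat h_{1,\hat m}/h_0\xrightarrow{p}1\qquad\text{and}\qquad\hat h_{2,\hat m}/h_0\xrightarrow{p}1 .$$

*Suppose further that, for some $C_1,C_2>0$ and $0<\xi_1\le\xi_2<1/5$,*

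$$\mathrm P\big(C_1n^{\xi_1}\le\hat m\le C_2n^{\xi_2}\big)\to1.\tag{4}$$

*a)* The selector $\hat h_{1,\hat m}$. *If $\frac1{5(s-2)}<\xi_1\le\xi_2<\frac3{25}$, then*

$$n^{2/5}\left(\frac{\hat h_{1,\hat m}}{h_0}-1\right)\xrightarrow{p}-\beta .$$

*b)* The selector $\hat h_{2,\hat m}$. *We have*

$$\frac{\hat h_{2,\hat m}}{h_0}-1=O_p\left(n^{-\min\{1/2,\;1-5\xi_2,\;2\xi_1(s-2)\}}\right).$$

*If in addition $s>9/2$ and $\frac1{4(s-2)}<\xi_1\le\xi_2<\frac1{10}$, then*

$$\sqrt n\left(\frac{\hat h_{2,\hat m}}{h_0}-1\right)\xrightarrow{d}N(0,\sigma^2(f)),\qquad \sigma^2(f)=\frac4{25}\left(\frac{\mathrm E\{f^{(4)}(X_1)^2\}}{\{\mathrm Ef^{(4)}(X_1)\}^2}-1\right).$$

*Remark* 1. In the version of Tenreiro (2011) dated July 23, 2010, the limit in a) is printed as $+\beta$. This is a sign error. The expansion of $h_0$ quoted in that paper, which is Lemma 1 below, gives $h_1<h_0$ for large $n$.

*Remark* 2. The rate in b) was originally stated for $\frac1{20(s-3)}<\xi_1\le\xi_2<\frac9{70}$, a subset of the range allowed here. Apart from this and the sign, the statement is equivalent to the original one.

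*Remark* 3. We do not recover Laurent's sharper bound, in which the quadratic fluctuation of $\hat\theta_{2,m}$ has order $m^{9/2}/n$ rather than $m^5/n$. Theorem 1 does not benefit from that refinement, because the original transfer to a random number of terms already costs $m^5/n$. This explains why a first moment bound can give the full result.

## 3 Proof of Theorem 1

We first choose deterministic integers $m_1=m_1(n)$ and $m_2=m_2(n)$ such that

$$m_1\to\infty,\qquad m_2^5/n\to0,\qquad \mathrm P(m_1\le\hat m\le m_2)\to1.\tag{5}$$

Under (4), take $m_1=\lceil C_1n^{\xi_1}\rceil$ and $m_2=\lfloor C_2n^{\xi_2}\rfloor$. In general, $W_n=\max(1/\hat m,\hat m^5/n)\xrightarrow{p}0$, so $\mathrm P(W_n>\epsilon_n)\to0$ for some positive $\epsilon_n\to0$, and we take $m_1=\lceil1/\epsilon_n\rceil$ and $m_2=\lfloor(n\epsilon_n)^{1/5}\rfloor$. Altering $\hat m$ on an event of vanishing probability affects none of the conclusions. We therefore assume that $n$ is large and that $m_1\le\hat m\le m_2$ everywhere.

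Put

$$\rho_n=m_1^{-2(s-2)}+\frac{m_2^5}{n},\qquad \nu_n(v)=\frac1n\sum_{j=1}^nv(X_j)-\mathrm Ev(X_1).$$

By (5), $\rho_n\to0$. The symbol $R_n$ stands for any term of the form $O_p(\rho_n)+o_p(n^{-1/2})$. The theorem rests on two lemmas, which hold under its assumptions on $K$ and $f$ and are proved below.

**Lemma 1.** *For large $n$ the MISE attains its minimum, and any choice of minimizers satisfies*

$$h_1/h_0=1-\beta n^{-2/5}+O(n^{-3/5}).$$

**Lemma 2.** *Under (5),*

$$\hat\theta_{2,\hat m}=\theta_2+2\nu_n(f^{(4)})+R_n,\qquad n^{-2/5}\hat\theta_{3,\hat m}=n^{-2/5}\theta_3+R_n .$$

To deduce the theorem, let $T_n=-2\nu_n(f^{(4)})/(5\theta_2)$. Two integrations by parts give $\mathrm Ef^{(4)}(X_1)=\theta_2$, so $\sqrt n\,T_n\xrightarrow{d}N(0,\sigma^2(f))$ by the central limit theorem. In particular $\hat\theta_{2,\hat m}\xrightarrow{p}\theta_2>0$. By (2), Lemma 2 and Taylor's formula,

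$$\frac{\hat h_{1,\hat m}}{h_1}=\Big(\frac{\hat\theta_{2,\hat m}}{\theta_2}\Big)^{-1/5}=1+T_n+R_n,$$

$$\frac{\hat h_{2,\hat m}}{\hat h_{1,\hat m}}=1+\frac{c_{2,K}}{c_{1,K}}\,\hat\theta_{2,\hat m}^{-7/5}\,n^{-2/5}\hat\theta_{3,\hat m}=1+\beta n^{-2/5}+R_n .$$

Multiplying the expansion in Lemma 1 by these two in turn, we obtain

$$\frac{\hat h_{1,\hat m}}{h_0}-1=-\beta n^{-2/5}+T_n+R_n,\qquad \frac{\hat h_{2,\hat m}}{h_0}-1=T_n+R_n.\tag{6}$$

Every assertion follows from (6). Both selectors are consistent because $\rho_n\to0$. Under (4),

$$\rho_n=O\big(n^{-2\xi_1(s-2)}+n^{-(1-5\xi_2)}\big),$$

which gives the rate in b). The conditions in a) give $\rho_n=o(n^{-2/5})$, and hence the limit $-\beta$. The additional conditions in b) give $\rho_n=o(n^{-1/2})$, and hence the normal limit. □

### 3.1 The estimated functionals

Since $s>4$ and $\alpha\le1$, we have $p\ge4$. Taking one-sided derivatives from outside $[a,b]$ shows that $f,f',\dots,f^{(p)}$ vanish at $a$ and $b$. In this subsection we identify $f$ with the $L$-periodic extension of its restriction to $[a,b]$. This extension is of class $C^p$ and satisfies (3) on $\mathbb R$ with constant $2C$. Integration by parts over a period produces no boundary terms.

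Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2([a,b])$. Let $S_m$ be the orthogonal projection onto the span of $p_0,\dots,p_{2m}$; it commutes with differentiation of periodic functions. Put

$$a_\ell=\langle f,p_\ell\rangle,\qquad c_\ell=a_{2\ell-1}^2+a_{2\ell}^2,\qquad \hat a_\ell=\frac1n\sum_{j=1}^np_\ell(X_j).$$

The projection estimator and its error are

$$g=\sum_{\ell=0}^{2\hat m}\hat a_\ell\,p_\ell,\qquad e=g-f .$$

Lemma 2 will follow from the usual bias–variance bound for $g''$.

**Proposition 1.** *We have $\|(f-S_{m_1}f)''\|^2=O(\rho_n)$ and $\|e''\|^2=O_p(\rho_n)$.*

**Proof:** For $t>0$, Parseval's identity and (3) give

$$2\sum_{\ell\ge1}\omega_\ell^{2p}c_\ell\,(1-\cos\omega_\ell t)=\|f^{(p)}(\cdot+t)-f^{(p)}\|^2\le4C^2L\,t^{2\alpha}.$$

Average this over $0\le t\le2/\omega_{m_1}$. For $\ell>m_1$, the average of $1-\cos\omega_\ell t$ is $1-(\sin x)/x$ with $x=2\ell/m_1>2$, and so is at least $1/2$. Thus $\sum_{\ell>m_1}\omega_\ell^{2p}c_\ell=O(m_1^{-2\alpha})$, and

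$$\|(f-S_{m_1}f)''\|^2=\sum_{\ell>m_1}\omega_\ell^4c_\ell\le\omega_{m_1}^{4-2p}\sum_{\ell>m_1}\omega_\ell^{2p}c_\ell=O\big(m_1^{-2(s-2)}\big).$$

Since $m_1\le\hat m\le m_2$, Parseval's identity also gives

$$\|e''\|^2\le\sum_{\ell=1}^{m_2}\omega_\ell^4\big\{(\hat a_{2\ell-1}-a_{2\ell-1})^2+(\hat a_{2\ell}-a_{2\ell})^2\big\}+\sum_{\ell>m_1}\omega_\ell^4c_\ell .$$

The expression in braces has mean at most $2/(nL)$, because $p_{2\ell-1}^2+p_{2\ell}^2=2/L$. Hence $\mathrm E\|e''\|^2=O(\rho_n)$, and Markov's inequality applies. □

**Proof of Lemma 2:** Separating the diagonal terms in $\hat a_{2\ell-1}^2+\hat a_{2\ell}^2$ shows that this sum equals $(1-1/n)\hat c_\ell+2/(nL)$. Therefore

$$(1-1/n)\,\hat\theta_{r,\hat m}=\|g^{(r)}\|^2+O(m_2^{2r+1}/n),\qquad r=2,3.$$

By (5), $n^{-2/5}m_2^2\to0$, so $m_2^5/n$ and $n^{-2/5}m_2^7/n$ are both $O(\rho_n)$. It thus suffices to prove the lemma with $\|g^{(r)}\|^2$ in place of $\hat\theta_{r,\hat m}$.

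*The case $r=2$.* Put $q=S_{m_1}f$ and expand the square:

$$\|g''\|^2-\theta_2=2\langle e'',q''\rangle+2\langle e'',(f-q)''\rangle+\|e''\|^2 .$$

The last two terms are $O_p(\rho_n)$, by the Cauchy–Schwarz inequality and Proposition 1. For $\ell\le2m_1$ we have $\langle e,p_\ell\rangle=\hat a_\ell-a_\ell=\nu_n(p_\ell)$, whatever the value of $\hat m$. Since $q^{(4)}$ is a deterministic linear combination of these $p_\ell$,

$$\langle e'',q''\rangle=\langle e,q^{(4)}\rangle=\nu_n(q^{(4)}).$$

This equals $\nu_n(f^{(4)})+o_p(n^{-1/2})$, because

$$n\,\mathrm E\{\nu_n(q^{(4)}-f^{(4)})^2\}\le(\sup f)\,\|S_{m_1}f^{(4)}-f^{(4)}\|^2\to0 .$$

*The case $r=3$.* One integration by parts gives

$$\|g'''\|^2-\theta_3=\langle e''',g'''+f'''\rangle=-\langle e'',g^{(4)}+f^{(4)}\rangle .$$

From $g=S_{\hat m}f+S_{\hat m}e$ and Parseval's identity we get $\|g^{(4)}\|\le\|f^{(4)}\|+\omega_{m_2}^2\|e''\|$. Using the Cauchy–Schwarz inequality and then $2xy\le x^2+y^2$,

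$$\begin{aligned}n^{-2/5}\big|\|g'''\|^2-\theta_3\big|&\le2n^{-2/5}\|f^{(4)}\|\,\|e''\|+n^{-2/5}\omega_{m_2}^2\|e''\|^2\\&\le n^{-4/5}\theta_4+(1+o(1))\,\|e''\|^2 .\end{aligned}$$

By Proposition 1, this is a term $R_n$. □

### 3.2 The optimal bandwidth

**Proof of Lemma 1:** We return to $f$ as a density on $\mathbb R$. Let $\phi$ and $\kappa$ be the characteristic functions of $f$ and $K$. The function $\kappa$ is real and of class $C^5$, with $|\kappa|\le1$ and $|\kappa'(u)|\le k_2|u|$. By Plancherel's identity, the measure $\mu(dt)=(2\pi)^{-1}|\phi(t)|^2dt$ satisfies $\int t^{2r}\mu(dt)=\theta_r<\infty$ for $r=0,\dots,4$.

The integrated squared bias of $f_n$ is $\int(K_h*f-f)^2$, and its integrated variance is $k_0/(nh)-n^{-1}\int(K_h*f)^2$. Hence

$$\mathrm{MISE}(h)=\int(1-\kappa(th))^2\mu(dt)+\Big\{\frac{k_0}{nh}-\frac1n\int\kappa(th)^2\mu(dt)\Big\},\tag{7}$$

where the term in braces is nonnegative.

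Since $K$ is a density, $\kappa(u)<1$ for $u\ne0$ and $\kappa(u)\to0$ as $|u|\to\infty$. So $1-\kappa$ is bounded away from zero outside each neighbourhood of the origin. For each $\delta>0$, the first integral in (7) therefore has a positive lower bound on $h\ge\delta$, independent of $n$. On the other hand, the MISE is continuous in $h$ and tends to infinity as $h\to0$, while $\mathrm{MISE}(n^{-1/5})\to0$ by dominated convergence. It follows that minimizers exist for large $n$ and that $h_0\to0$.

The bound on $\kappa'$ allows us to differentiate (7) under the integral signs, and shows that the derivative of the last integral is $O(h)$. With $\psi(u)=-2u\kappa'(u)(1-\kappa(u))$, the equation $h_0^2\,\mathrm{MISE}'(h_0)=0$ becomes

$$\frac{k_0}n\big(1+O(h_0^3)\big)=h_0\int\psi(th_0)\,\mu(dt).\tag{8}$$

Taylor's formula gives $1-\kappa(u)=k_2u^2/2-k_4u^4/24+O(|u|^5)$ and $-u\kappa'(u)=k_2u^2-k_4u^4/6+O(|u|^5)$. Thus, for $|u|\le1$,

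$$\psi(u)=k_2^2u^4-\tfrac14k_2k_4u^6+O(|u|^7).$$

The same estimate holds for $|u|>1$, because $|\psi(u)|\le4k_2u^2$. As $\int|t|^7\mu(dt)<\infty$, the right side of (8) equals

$$k_2^2\theta_2\,h_0^5\big(1-5\lambda h_0^2+O(h_0^3)\big),\qquad \lambda=\frac{k_4\theta_3}{20k_2\theta_2}.$$

By (1), $k_0/n=k_2^2\theta_2h_1^5$. Taking fifth roots in (8) yields

$$h_1/h_0=1-\lambda h_0^2+O(h_0^3).$$

This implies first $h_0\sim h_1$, and then $h_0^2=h_1^2+O(h_1^4)$. Hence $h_1/h_0=1-\lambda h_1^2+O(h_1^3)$. Substituting the values of $c_{1,K}$ and $c_{2,K}$ gives $\lambda h_1^2=\beta n^{-2/5}$, which completes the proof. □

## References

Bickel, P.J., Ritov, Y. (1988), 'Estimating integrated squared density derivatives: sharp best order of convergence estimates', *Sankhyā Ser. A*, 50, 381–393.

Bickel, P.J., Ritov, Y. (2003), 'Nonparametric estimators which can be "plugged-in"', *The Annals of Statistics*, 31, 1033–1053.

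Chacón, J.E., Montanero, J., Nogales, A.G., Pérez, P. (2007), 'On the existence and limit behavior of the optimal bandwidth for kernel density estimation', *Statistica Sinica*, 17, 289–300.

Chiu, S.-T. (1991), 'Bandwidth selection for kernel density estimation', *The Annals of Statistics*, 19, 1883–1905.

Giné, E., Nickl, R. (2008), 'A simple adaptive estimator of the integrated square of a density', *Bernoulli*, 14, 47–61.

Hall, P., Sheather, S.J., Jones, M.C., Marron, J.S. (1991), 'On optimal data-based bandwidth selection in kernel density estimation', *Biometrika*, 78, 263–269.

Kabgani, A., Lotfian, E. (2026), 'Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation', arXiv:2605.20550.

Laurent, B. (1997), 'Estimation of integral functionals of a density and its derivatives', *Bernoulli*, 3, 181–211.

Singh, S., Du, S.S., Póczos, B. (2016), 'Efficient nonparametric smoothness estimation', arXiv:1605.05785.

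Tenreiro, C. (2011), 'Fourier series-based direct plug-in bandwidth selectors for kernel density estimation', *Journal of Nonparametric Statistics*, 23, 533–545.

Tenreiro, C. (2020), 'Bandwidth selection for kernel density estimation: a Hermite series-based direct plug-in approach', *Journal of Statistical Computation and Simulation*, 90, 3433–3453.

Tenreiro, C. (2022), 'Kernel density estimation for circular data: a Fourier series-based plug-in approach for bandwidth selection', *Journal of Nonparametric Statistics*, 34, 377–406.

Watson, G.S., Leadbetter, M.R. (1963), 'On the estimation of the probability density, I', *The Annals of Mathematical Statistics*, 34, 480–491.

Zygmund, A. (1959), *Trigonometric Series*, 2nd ed., Cambridge: Cambridge University Press.
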